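\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\corr}{corr}

\begin{document}
\title{A necessary and sufficient condition for the exponential regression model of log-spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced-bias estimators of the extreme value index are commonly derived by treating the top $k$ weighted log-spacings of a sample of size $n$ as independent exponential variables. In this paper, we determine when this is correct. For a distribution with infinite right endpoint there are only two possibilities. If the logarithm of the local tail index has finite Dirichlet energy, the model holds in total variation for every $k=o(n)$. Otherwise, for some $k=o(n)$, the law of the log-spacings is asymptotically singular to every product measure. For Pareto-type tails of finite energy the approximation extends to rare events, so that every statistic has the same large and moderate deviations in the sample as in the model, at all speeds $o(n)$. Under a smooth second-order condition with bias function $b$, the total variation error is asymptotically an explicit multiple of $|b(n/k)|$, whereas the classical Pareto approximation has error of order $\sqrt{k}\,|b(n/k)|$. As applications, we obtain a global Gaussian approximation of the tail experiment and show that random weights cannot give a reduced-bias regression estimator the variance of the Hill estimator.
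\end{abstract}

\section{\textbf{Introduction}}

Extreme value statistics draws conclusions about high quantiles and small exceedance probabilities from the largest observations in a sample. For heavy tails, these conclusions are governed by the extreme value index (EVI) $\gamma>0$. Throughout, $F$ is a distribution function on $(0,\infty)$ with infinite right endpoint, and $U(t)=\inf\{x:F(x)\ge 1-1/t\}$, $t>1$, is its tail quantile function. The distribution is of Pareto type if $U(t)=t^{\gamma}\ell(t)$ with $\ell$ slowly varying.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from $F$. The weighted log-spacings are
\begin{equation}\label{Z}
Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad 1\le j\le k .
\end{equation}
Their mean is the estimator of Hill (1975). For a strict Pareto law they are independent and exponential with mean $\gamma$. Feuerverger and Hall (1999) and Beirlant et al.\ (1999) proposed to keep the independence and the exponential law, and to let the mean depend on $j$. In terms of the local tail index $\eta(t)=tU'(t)/U(t)$, this \emph{exponential regression model} is
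\begin{equation}\label{ERM}
Z_j=\eta(n/j)f_j,\qquad 1\le j\le k,
\end{equation}
with $f_j$ independent and standard exponential. If the bias function $b=\eta-\gamma$ is replaced by a power with exponent $\rho<0$, it takes the familiar form
\begin{equation}\label{ERM2}
Z_j=\Big(\gamma+b_{n,k}\Big(\frac{j}{k+1}\Big)^{-\rho}\Big)f_j .
\end{equation}
This model underlies the least squares estimator of Beirlant et al.\ (2002), the ridge estimator of Buitendag et al.\ (2019), the weighted least squares estimator of Ocran et al.\ (2021) and the empirical likelihood of Liang and Nolde (2026).

The model is only an approximation. In a real sample, $\eta$ is evaluated at a random point which depends on all the lower spacings. Ocran et al.\ (2021) nevertheless compute as if the spacings were exactly independent. They insert a data-driven value of $\rho$, apply a large deviation theorem, and suggest the use of random weights. Arguments of this kind require control of the whole joint law of $(Z_1,\dots,Z_k)$, including its rare events.

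Several partial justifications are available. First, a fixed number of spacings are asymptotically independent and exponential under local regularity conditions (Pyke, 1965; Nagaraja et al., 2015). Second, Beirlant et al.\ (2002) established \eqref{ERM2} under a second-order condition, up to remainder terms, one of which is controlled only through weighted partial sums. This suits linear statistics but does not compare the joint laws. Third, Reiss (1989, Chapter~5) and Falk and Marohn (1993) compared the top $k$ order statistics in total variation with those of a Pareto sample. The leading error term has order $\sqrt{k}\,|b(n/k)|$, so these bounds give no information once the bias matters. Drees (2001) obtained a local white noise limit when this quantity is bounded, but the estimation of $\rho$ requires it to diverge. Lastly, G\"osgens et al.\ (2026) derived large and moderate deviations of the Hill estimator, and pointed out that estimated bias corrections are much harder to treat.

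We show that the validity of \eqref{ERM} is decided by a single integral.

\medskip
\noindent\textbf{\textit{Assumption $(E)$:}} \textit{For some $t_0>1$, the function $U$ is continuously differentiable on $[t_0,\infty)$, the function $\eta$ is positive and locally absolutely continuous there, and}
\begin{equation}\label{energy}
\mathcal E(t):=\int_t^\infty\Big(\frac{x\eta'(x)}{\eta(x)}\Big)^2\frac{dx}{x}<\infty,\qquad t\ge t_0 .
\end{equation}

To our knowledge, our results go beyond the earlier ones in three respects:
\begin{itemize}
\item[i.] the approximation covers all events and all $k=o(n)$, however large $\sqrt{k}\,|b(n/k)|$ is;
\item[ii.] the condition is necessary as well as sufficient, and no density or domain of attraction is assumed in advance; and
\item[iii.] for Pareto-type tails the approximation reaches probabilities as small as $e^{-o(n)}$, and for the usual tails with $\rho<0$ its exact error is found.
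\end{itemize}

Section~\ref{S2} contains the main theorems and their proofs. Section~\ref{S3} applies them to standard distributions, to Gaussian regression and to weighted least squares. Section~\ref{S4} concludes.

\section{\textbf{Materials and Methods}}\label{S2}

\subsection{The approximation theorems}

Let $P_{n,k}$ be the law of $(Z_1,\dots,Z_k)$ in \eqref{Z}, and let $Q_{n,k}$ be the law prescribed by \eqref{ERM}. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and
\[
\dep(P)=\inf\{\|P-\Pi\|:\ \Pi\text{ is a product probability measure}\}.
\]
The marginals of $\Pi$ are arbitrary. A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$.

\begin{theorem}\label{T1}
Let $F$ be any distribution function on $(0,\infty)$ with infinite right endpoint.
\begin{itemize}
\item[(a)] If $(E)$ holds, then $\|P_{n,k}-Q_{n,k}\|\to0$ for every sequence $k=o(n)$.
\item[(b)] If $(E)$ fails, then $\dep(P_{n,k})\to1$ for some intermediate sequence $k$.
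\end{itemize}
\end{theorem}

Thus asymptotic independence alone, for all intermediate sequences, forces the exponential law and the smoothness of $F$. The next theorem gives finite sample bounds. Put
\[
\delta(t)^2=\mathcal E(t)+\sup_{x,y\ge t}\log^2\frac{\eta(x)}{\eta(y)} .
\]

\begin{theorem}\label{T2}
There is an absolute constant $K$ with the following property. Assume $(E)$, and let $t\ge t_0$, $k\le n/(2t)$ and $\varepsilon:=K\delta(t)\le1/2$. Put $\zeta=e^{-n/(8t)}$. Then $\|P_{n,k}-Q_{n,k}\|\le\varepsilon+\zeta$, and for every Borel set $A$,
\begin{equation}\label{rare}
P_{n,k}(A)\le e^{\varepsilon}Q_{n,k}(A)^{1-\varepsilon}+\zeta,\qquad
Q_{n,k}(A)\le e^{\varepsilon}\big(P_{n,k}(A)+\zeta\big)^{1-\varepsilon}.
\end{equation}
In particular, let $F$ be of Pareto type and satisfy $(E)$, and let $k=o(n)$, $\nu_n\to\infty$ and $\nu_n=o(n)$. Then for any Borel sets $A_n$, the sequences
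\[
\nu_n^{-1}\log P_{n,k}(A_n)\quad\text{and}\quad\nu_n^{-1}\log Q_{n,k}(A_n)
\]
have the same upper limit and the same lower limit.
\end{theorem}

The restriction $\nu_n=o(n)$ cannot be removed. If $F$ has an atom, then $\{Z_1=0\}$ has probability at least $e^{-O(n)}$ in the sample and probability zero in the model.

To state the exact error, let $W$ be a standard Brownian motion and put, for $\rho<0$,
\[
J_\rho=\int_0^1\frac1v\int_0^v u^{-\rho}\,dW(u)\,dW(v),\qquad c(\rho)=\frac{|\rho|}{2}\,\EX|J_\rho| .
\]
Since $\EX J_\rho^2=1/\{2|\rho|(1+2|\rho|)\}$, we have $0<c(\rho)<1/4$.

\begin{theorem}\label{T3}
Suppose that $\eta=\gamma+b$ near infinity, where $\gamma>0$, $b$ is continuously differentiable and non-zero, $b(t)\to0$ and $tb'(t)/b(t)\to\rho<0$. If $k/n\to0$ and $k/\log n\to\infty$, then
\[
\|P_{n,k}-Q_{n,k}\|\sim c(\rho)\,\frac{|b(n/k)|}{\gamma}.
\]
Moreover, $\liminf\dep(P_{n,k})/|b(n/k)|>0$, so no model with independent spacings has an error of smaller order.
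\end{theorem}

All proofs use the R\'enyi representation. Let $T_1>\dots>T_n$ be the ordered values of independent standard exponential variables $E_1,\dots,E_n$, defined under a probability $\PP$. Put $q(s)=\log U(e^s)$ and $s_j=\log(n/j)$. We may take
\begin{equation}\label{renyi}
Z_j=j\{q(T_j)-q(T_{j+1})\},\qquad T_j=\sum_{i=j}^n\frac{\xi_i}{i},
\end{equation}
where the $\xi_i$ are independent and standard exponential. The letter $C$ denotes constants which may change from line to line.

\subsection{The likelihood ratio and the proof of sufficiency}\label{SS}

Assume $(E)$ and fix $t\ge t_0$ and $k\le n/(2t)$. Put $h(s)=\log\eta(\max(e^s,t))$ for $s\ge0$. Then $\int_0^\infty h'^2=\mathcal E(t)$, and $e^{h(s_j)}=\eta(n/j)$ for $j\le k$. Define
\[
\tilde Z_j=j\int_{T_{j+1}}^{T_j}e^{h(r)}dr,\qquad f_j=\tilde Z_j/\eta(n/j),\qquad 1\le j\le k .
\]
We have $\tilde Z=Z$ when $T_{k+1}>\log t$. The Chernoff bound for a binomial variable with mean $n/t\ge2k$ therefore gives
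\begin{equation}\label{bad}
\PP(\tilde Z\ne Z)\le\PP(T_{k+1}\le\log t)\le\zeta .
\end{equation}

Let $N(r)=\#\{i:E_i\ge r\}$ and $D(r)=\#\{i:E_i\le r\}$. In its natural filtration, the counting process $D$ has predictable intensity $N$, and $N=j$ on $(T_{j+1},T_j]$. Define a predictable process $\psi$ by
\[
\psi(r)=h(r)-h(s_j)\quad\text{if }N(r)=j\in\{1,\dots,k\},
\]
and $\psi(r)=0$ otherwise. Put
\begin{equation}\label{LS}
S=\int\psi^2N\,dr,\qquad L=\exp\Big\{\int\psi\,dD-\int(e^\psi-1)N\,dr\Big\},
\end{equation}
where integrals without limits extend over $(0,\infty)$.

We use two standard facts on counting processes (Andersen et al., 1993, Chapter~II). For bounded predictable $\varphi$, the variable $\exp\{\int\varphi\,dD-\int(e^\varphi-1)N\,dr\}$ has mean at most one. A locally square integrable martingale $M$ starting from zero satisfies Lenglart's inequality, $\PP(\sup|M|>x)\le y/x^2+\PP(\langle M\rangle_\infty>y)$ for $x,y>0$.

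Three lemmas are needed. The first shows that the regression model is obtained from the sample by a change of intensity.

\begin{lemma}\label{L1}
The measure $\QQ=L\cdot\PP$ is a probability. Under $\QQ$, the law of $(T_{k+1},\dots,T_n)$ is unchanged, $f_1,\dots,f_k$ are independent standard exponential variables independent of this vector, and $D$ has intensity $Ne^\psi$.
\end{lemma}

\begin{proof}
Condition on $T_{k+1},\dots,T_n$. Since the endpoint is infinite, $\int e^h=\infty$. Hence $(\xi_k,\dots,\xi_1)\mapsto(f_k,\dots,f_1)$ is a triangular $C^1$ bijection of $(0,\infty)^k$, with $\partial f_j/\partial\xi_j=e^{\psi(T_j)}$. The conditional density of $f$ is therefore $\prod_{j\le k}e^{-\xi_j-\psi(T_j)}$. As
\[
f_j=\int_{T_{j+1}}^{T_j}Ne^\psi\,dr,\qquad \xi_j=\int_{T_{j+1}}^{T_j}N\,dr,
\]
multiplication by $L$ turns this density into $\prod_{j\le k}e^{-f_j}$. Under $\QQ$, the first jump after $T_{j+1}$ thus occurs when the integral of $Ne^\psi$ reaches an independent standard exponential level. This identifies the intensity.
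\end{proof}

The second lemma does not involve $F$. Put $m(r)=ne^{-r}$ and $d(r)=|\log(N(r)/m(r))|$, so that $d(r)=|r-s_j|$ when $N(r)=j\ge1$. Define
\[
V(u)=\int N(r)\,d(r)\,\mathbf 1\{|u-r|\le d(r)\le1\}\,dr,\qquad
V_\infty=\int N(r)\,\mathbf 1\{d(r)>1\}\,dr .
\]
By the Cauchy--Schwarz inequality, $\psi(r)^2\le d(r)\int_{|u-r|\le d(r)}h'(u)^2du$ when $N(r)\ge1$. Using this where $d(r)\le1$, we obtain
\begin{equation}\label{key}
S\le\int h'(u)^2V(u)\,du+\|\psi\|_\infty^2V_\infty .
\end{equation}

\begin{lemma}\label{L2}
There are absolute constants $c_0,C>0$ such that $\EX e^{c_0V(u)}\le C$ and $\EX e^{c_0V_\infty}\le C$ for all $u\ge0$ and all $n$.
\end{lemma}

\begin{proof}
The right-continuous version of $N/m$ is a martingale, and $N(u)$ is binomial with mean $m(u)$. For $0<x\le1$, the inequality $d(r)>x$ implies $|N(r)/m(r)-1|>x/2$. Doob's inequality for exponentials of this martingale, together with the binomial Chernoff bounds, gives
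\begin{equation}\label{doob}
\PP\Big(\sup_{r\le u}d(r)>x\Big)\le2e^{-m(u)x^2/12},\qquad0<x\le1 .
\end{equation}
Let $d^*=\min\{1,\sup_{r\le u+1}d(r)\}$. The integrand of $V(u)$ vanishes unless $|r-u|\le d(r)\le d^*$, and in that case $N(r)\le e\,m(r)\le e^3m(u+1)$. Hence $V(u)\le2e^3m(u+1)d^{*2}$. By \eqref{doob}, $\PP(m(u+1)d^{*2}>y)\le2e^{-y/12}$ for all $y>0$. This proves the first bound.

For the second, put $I_l=\int_l^\infty N\,dr=\sum_i(E_i-l)_+$. For $0<y\le1/2$,
\[
\EX e^{yI_l}=\Big(1+e^{-l}\frac{y}{1-y}\Big)^n\le e^{2ym(l)} .
\]
Let $l_0=\lceil\log n\rceil$. If $l\in\{0,\dots,l_0-1\}$ is the first index with $\sup_{r\le l+1}d(r)>1$, then $V_\infty\le I_l$. If there is no such index, then $V_\infty\le I_{l_0}$. By the Cauchy--Schwarz inequality and \eqref{doob},
\[
\EX e^{c_0V_\infty}\le e^{2c_0}+\sqrt2\sum_{l=0}^{l_0-1}\exp\Big\{\Big(2c_0-\frac1{24e}\Big)m(l)\Big\}.
\]
The numbers $m(l)$ in the sum exceed one and form a geometric sequence. The sum is therefore bounded uniformly in $n$ when $c_0\le1/200$.
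\end{proof}

\begin{lemma}\label{L3}
There are absolute constants $c_1,C>0$ such that, if $0<\delta(t)\le c_1$ and $\alpha=c_1/\delta(t)$, then $\EX S\le C\delta(t)^2$ and $\EX L^{\alpha}+\EX L^{-\alpha}\le C$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(t)$. Since $\|\psi\|_\infty^2\le\delta^2-\mathcal E(t)$, inequality \eqref{key} bounds $S/\delta^2$ by an average of the variables $V(u)$ and $V_\infty$ with non-random weights. Jensen's inequality and Lemma~\ref{L2} give $\EX e^{c_0S/\delta^2}\le C$, and hence the first claim.

Choose $c_1\le1/2$ with $6c_1^2\le c_0$, and let $a=\pm\alpha$. Then $\alpha\ge1$ and $|2a\psi|\le1$. Since $|e^y-1-y|\le y^2$ for $|y|\le1$, we have $e^{2a\psi}-1-2a(e^\psi-1)\le6\alpha^2\psi^2$. Consequently
\[
L^{a}\le\Big[\exp\Big\{\int2a\psi\,dD-\int(e^{2a\psi}-1)N\,dr\Big\}\Big]^{1/2}\big[e^{6\alpha^2S}\big]^{1/2}.
\]
The Cauchy--Schwarz inequality yields $\EX L^a\le(\EX e^{c_0S/\delta^2})^{1/2}\le C$.
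\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
Let $\tilde P$ be the law of $\tilde Z$ under $\PP$. By Lemma~\ref{L1}, its law under $\QQ$ is $Q=Q_{n,k}$. If $\delta(t)=0$, then $L=1$ and $\tilde P=Q$. Otherwise take $K=c_1^{-1}\max(1,\log C)$, with the constants of Lemma~\ref{L3}. Write $\mathbf 1_A$ for the indicator of $\{\tilde Z\in A\}$. H\"older's inequality gives
\begin{align*}
Q(A)&=\EX[L\mathbf 1_A]\le C^{1/\alpha}\tilde P(A)^{1-1/\alpha},\\
\tilde P(A)&=\EX\big[(L\mathbf 1_A)^{\alpha/(\alpha+1)}L^{-\alpha/(\alpha+1)}\big]\le C^{1/(\alpha+1)}Q(A)^{\alpha/(\alpha+1)} .
\end{align*}
Also $\|\PP-\QQ\|=\EX(1-L)_+\le\EX|\log L|\le\alpha^{-1}\log C\le\varepsilon$. Together with \eqref{bad}, these inequalities prove the finite sample bounds.

Now let $F$ be of Pareto type. Then $\int_s^{s+1}\eta(e^r)dr=q(s+1)-q(s)\to\gamma$, while the oscillation of $\log\eta(e^r)$ on $[s,s+1]$ is at most $\mathcal E(e^s)^{1/2}\to0$. Hence $\eta(t)\to\gamma$ and $\delta(t)\to0$. Apply \eqref{rare} with $t=\{n/\max(k,\nu_n)\}^{1/2}$. Then $\varepsilon\to0$ and $\nu_n^{-1}\log\zeta\to-\infty$, which gives the last assertion.
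\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}(a)]
Here $\delta(t)$ may be infinite. Take $t=(n/k)^{1/2}$, so that $\zeta\to0$ and $\mathcal E(t)\to0$. By \eqref{renyi} and Kolmogorov's inequality, $\max_{j\le n}|T_j-s_j|=O_P(1)$. When $1\le N(r)\le k$, the value $d(r)$ exceeds this maximum by at most $\log2$. Hence $\|\psi\|_\infty^2=O_P(\mathcal E(t))$. By \eqref{key} and Lemma~\ref{L2}, also $S=O_P(\mathcal E(t))$. Now
\[
\log L=\int\psi\,(dD-N\,dr)-\int(e^\psi-1-\psi)N\,dr .
\]
The first term has predictable variation $S$, so it tends to zero in probability by Lenglart's inequality. The second integral lies between $0$ and $S$ when $\|\psi\|_\infty\le1$. Thus $L\to1$ in probability, and $\|P_{n,k}-Q_{n,k}\|\le\EX(1-L)_++\zeta\to0$.
\end{proof}

Both proofs compare $\PP$ and $\QQ$ on the whole sample space. Their conclusions therefore persist if $X_{n-k,n}$ is added to the observations and is taken to be independent of the spacings in the model. This covers estimators of high quantiles.

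\subsection{The exact error}

\begin{proof}[\bf Proof of Theorem~\ref{T3}]
Use the construction of Section~\ref{SS} with $t=n/(2k)$, and put $\beta=\rho\,b(n/k)/\gamma$. The function $|b|$ is regularly varying with index $\rho$, and $x\eta'(x)/\eta(x)\sim\rho b(x)/\gamma$. By Karamata's theorem, $(E)$ holds and $\delta(x)=O(|b(x)|)$. Hence $\delta(t)=O(|\beta|)$, and $\zeta=e^{-k/4}=o(\beta)$ because $k/\log n\to\infty$. By \eqref{bad} we may replace $Z$ by $\tilde Z$. Since $\|\PP-\QQ\|\to0$, the symbols $o_P$ and $O_P$ have the same meaning under both measures.

Put $w_j=(j/k)^{-\rho}$ and
\[
G_j=T_{k+1}-s_k+\sum_{j<i\le k}\frac{f_i-1}{i},\qquad 1\le j\le k .
\]
By Lemma~\ref{L1} and \eqref{renyi}, $\EX_\QQ G_j^2\le C/j$ and $\EX_\QQ G_k=O(1/k)$. Let $\psi^\circ$ be the predictable process equal to $\beta w_jG_j$ when $N=j\in\{1,\dots,k\}$, and to zero otherwise. We first show that
\begin{equation}\label{lin}
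\int(\psi-\psi^\circ)^2Ne^\psi\,dr=o_P(\beta^2).
\end{equation}

Fix $p\in(0,1)$ and let $l=\lfloor pk\rfloor$. By Lemma~\ref{L3},
\[
\sum_{i\le k}|f_i-\xi_i|\le2\int|\psi|N\,dr\le2\Big(S\sum_{i\le k}\xi_i\Big)^{1/2}=o_P(\sqrt k).
\]
Also $\max_{j\le k}\xi_j=O_P(\log k)$. It follows from \eqref{renyi} that $r-s_j=G_j+o_P(k^{-1/2})$, uniformly in $l<j\le k$ and $r\in(T_{j+1},T_j]$. In the same range, $\max|G_j|=O_P(k^{-1/2})$ by Kolmogorov's inequality. By the uniform convergence theorem for regular variation, $h'=\beta w_j(1+o_P(1))$ between $r$ and $s_j$, again uniformly. Thus $\psi-\psi^\circ=o_P(\beta k^{-1/2})$ on $\{l<N\le k\}$. Since $\sum_{j\le k}f_j=O_P(k)$, this set contributes $o_P(\beta^2)$ to \eqref{lin}.

On $\{1\le N\le l\}$, the integral of $\psi^{\circ2}Ne^\psi$ has $\QQ$-mean $\beta^2\sum_{j\le l}w_j^2\EX_\QQ G_j^2\le C\beta^2p^{-2\rho}$. With probability tending to one, $T_{l+1}>\log(n/(2l))$. In that case the integral of $\psi^2N$ over the same set is the variable $S$ formed with $(l,n/(2l))$ in place of $(k,t)$. By Lemma~\ref{L3}, this variable has $\PP$-mean at most $C\beta^2p^{-2\rho}$ for large $n$. The constants do not depend on $p$, and $e^\psi\le2$. Letting $p\downarrow0$ proves \eqref{lin}.

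Under $\QQ$, the process $dM=dD-Ne^\psi dr$ is a martingale differential, and its integral over $(T_{j+1},T_j]$ is $1-f_j$. By \eqref{LS}, $\log L=\int\psi\,dM+O(S)$. Lenglart's inequality and \eqref{lin} allow us to replace $\psi$ by $\psi^\circ$ in this integral. Hence
\begin{equation}\label{exp}
\frac{L^{-1}-1}{\beta}=\sum_{j\le k}w_jG_j(f_j-1)+o_P(1).
\end{equation}
The sum has orthogonal terms and is bounded in $L^2(\QQ)$. So is the left side, because
\[
\EX_\QQ(L^{-1}-1)^2=2\,\EX[\cosh(\log L)-1]\le2\alpha^{-2}\,\EX\cosh(\alpha\log L)=O(\beta^2).
\]
The remainder in \eqref{exp} therefore tends to zero in $L^1(\QQ)$.

Take conditional expectations under $\QQ$ given $f_1,\dots,f_k$. The term containing $G_k=T_{k+1}-s_k$ becomes $\EX_\QQ G_k\sum w_j(f_j-1)$, which is $O(k^{-1/2})$ in $L^1$. We obtain, in $L^1(Q_{n,k})$,
\begin{equation}\label{dens}
\frac{d\tilde P}{dQ_{n,k}}=1+\beta\Phi_k+o(\beta),\qquad
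\Phi_k=\sum_{j<i\le k}\frac{w_j}{i}(f_j-1)(f_i-1).
\end{equation}
The step kernels with values $(j/k)^{-\rho}(i/k)^{-1}\mathbf 1\{j<i\}$ converge in $L^2((0,1)^2)$ to $u^{-\rho}v^{-1}\mathbf 1\{u<v\}$, since they are dominated by $Cv^{-\rho-1}\mathbf 1\{u<v\}$. Approximate the limit in $L^2$ by a step function on finitely many rectangles away from the diagonal. For such a kernel the central limit theorem applies, and the error has small second moment by orthogonality. Thus $\Phi_k\to_dJ_\rho$. The second moments are bounded, so $\EX_\QQ|\Phi_k|\to\EX|J_\rho|$. By \eqref{dens}, $\|\tilde P-Q_{n,k}\|\sim|\beta|\,\EX|J_\rho|/2$, which is the first assertion.

For the second, let $P^{(1)}$ and $P^{(2)}$ denote the marginals of a law $P$ on two complementary sets of coordinates. The triangle inequality gives
\begin{equation}\label{three}
\|P-P^{(1)}\otimes P^{(2)}\|\le3\dep(P).
\end{equation}
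Split the coordinates of $\tilde P$ at $k/2$. Integrating \eqref{dens}, we see that the product of the two marginal densities has the same expansion without the cross terms. These terms sum to
\[
\beta\Big(\sum_{j\le k/2}w_j(f_j-1)\Big)\Big(\sum_{k/2<i\le k}\frac{f_i-1}{i}\Big).
\]
By the central limit theorem, the $L^1$ norm of this product is asymptotic to a positive multiple of $|\beta|$. Now \eqref{three} completes the proof.
\end{proof}

\subsection{The proof of necessity}

We now assume nothing about $F$ beyond the infinite endpoint, so $q$ is an arbitrary unbounded quantile function. Put $j(s)=\lceil ne^{-s}\rceil$ and $v(s)=e^s-1$. By \eqref{renyi} and Lindeberg's theorem,
\begin{equation}\label{clt}
\sqrt n\,(T_{j(s)}-s)\to_dW(v(s))
\end{equation}
jointly for finitely many $s>0$. For $r<s$ put
\[
A_n(r,s)=q(T_{j(s)})-q(T_{j(r)})=\sum_{j(s)\le j<j(r)}Z_j/j ,
\]
and let $P_n^{r,s}$ be the law of the block $(Z_j:j(s)\le j<j(r))$. Non-overlapping intervals correspond to disjoint blocks.

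We use the Hellinger affinity $\int\sqrt{dP\,dQ}$. It is multiplicative over products, and it lies between $1-\|P-Q\|$ and $(1-\|P-Q\|^2)^{1/2}$. The Gaussian part of the next proof is modelled on the Hilbert--Schmidt criterion for equivalence of Gaussian measures (see Shepp, 1966). The final amplification follows the idea of Kakutani (1948).

\begin{lemma}\label{L4}
There is an absolute constant $\varepsilon_0>0$ with the following property. If, for some $a\ge1$, we have $\liminf_n\dep(P_n^{a,a'})<\varepsilon_0$ for every $a'>a$, then $(E)$ holds.
\end{lemma}

\begin{proof}
Define $\varepsilon_0$ by $-8\log(1-3\varepsilon_0)=202^{-2}$. Let $\mathcal G$ be the set of $s>a$ at which $q$ has a finite derivative $g(s)\ge0$. It has full Lebesgue measure in $(a,\infty)$. By \eqref{clt}, jointly for finitely many $s\in\mathcal G$,
\begin{equation}\label{delta}
\sqrt n\,\{q(T_{j(s)})-q(s)\}\to_dg(s)W(v(s)).
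\end{equation}

\emph{Step 1: $q$ is locally absolutely continuous on $(a,\infty)$.} A positive singular measure has infinite symmetric derivative almost everywhere with respect to itself (Rudin, 1987, Theorem~7.15). So if the claim fails, there is $s>a$ with $\{q(s+y)-q(s-y)\}/y\to\infty$ as $y\downarrow0$. Choose $r<s<u$ with $r,u\in\mathcal G$. Fix $x>0$, and let $\bar q_n$ be the average of the two numbers $q(s\pm x/\sqrt n)$. Consider the events
\[
B_1=\{A_n(r,s)>\bar q_n-q(r)\},\qquad B_2=\{A_n(s,u)<q(u)-\bar q_n\}.
\]
The distance from $\bar q_n$ to $q(s\pm x/\sqrt n)$ is of larger order than $n^{-1/2}$, while the fluctuations at $r$ and $u$ are $O_P(n^{-1/2})$ by \eqref{delta}. Outside an event of probability $o(1)$, both $B_1$ and $B_2$ therefore occur if $T_{j(s)}>s+x/\sqrt n$, and neither occurs if $T_{j(s)}<s-x/\sqrt n$. Each of these two cases has limiting probability $\pi_x=\PP(W(v(s))>x)$. Hence
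\[
\liminf_n\{\PP(B_1\cap B_2)-\PP(B_1)\PP(B_2)\}\ge\pi_x-(1-\pi_x)^2 .
\]
The right side tends to $1/4>3\varepsilon_0$ as $x\downarrow0$. Since $B_1$ and $B_2$ depend on disjoint blocks, this contradicts \eqref{three}.

\emph{Step 2: a bound on correlations.} For $r<s$ in $\mathcal G$, put
\[
\Delta(r,s)=g(s)W(v(s))-g(r)W(v(r)).
\]
Take finitely many non-overlapping intervals with endpoints in $\mathcal G$ whose increments $\Delta$ have positive variance. Let $R$ be the correlation matrix of these increments. We claim that
\begin{equation}\label{HS}
\chi^2:=\sum_{i\ne j}R_{ij}^2\le10^{-4}.
\end{equation}
Divide the increments into two groups $I$ and $I^c$. Total variation distance is lower semicontinuous under weak convergence. By \eqref{three} and \eqref{delta}, the joint Gaussian law is thus within $3\varepsilon_0$ of the product of the laws of the two groups. If $\varrho_1,\varrho_2,\dots$ are the canonical correlations between the groups, the affinity of these two laws satisfies
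\[
1-3\varepsilon_0\le\prod_i\frac{(1-\varrho_i^2)^{1/4}}{(1-\varrho_i^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_i\varrho_i^2\Big).
\]
Hence $\sum\varrho_i^2\le202^{-2}$. The block $R_{I,I^c}$ equals $R_{I,I}^{1/2}\,\Gamma\,R_{I^c,I^c}^{1/2}$ for a matrix $\Gamma$ with singular values $\varrho_i$. Its Frobenius norm is therefore at most $\|R\|_{\rm op}/202\le(1+\chi)/202$. Now choose $I$ uniformly at random. An ordered pair of distinct indices falls in $I\times I^c$ with probability $1/4$, so $\chi/2\le(1+\chi)/202$. This is \eqref{HS}.

\emph{Step 3: $g$ is positive and varies slowly from block to block.} Let $r<s\le u<w$ lie in $\mathcal G$. Since
\[
\Delta(u,w)=g(w)\{W(v(w))-W(v(u))\}+\{g(w)-g(u)\}W(v(u)),
\]
we have, whenever both increments have positive variance,
\begin{equation}\label{corr}
\corr(\Delta(r,s),\Delta(u,w))=\kappa(r,s)\sqrt{v(s)/v(u)}\;\lambda(u,w).
\end{equation}
Here $\kappa(r,s)=\corr(\Delta(r,s),W(v(s)))$ and $\lambda(u,w)=\corr(\Delta(u,w),W(v(u)))$. If $g(w)=0<g(u)$, then $\lambda(u,w)=-1$. If $g(w)>0$, then
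\begin{equation}\label{lam}
\frac{\lambda(u,w)^2}{1-\lambda(u,w)^2}=\Big(1-\frac{g(u)}{g(w)}\Big)^2\frac{v(u)}{v(w)-v(u)} .
\end{equation}
Call a pair $r<s$ in $\mathcal G$ \emph{good} if $v(s)\ge4v(r)$ and $g(s)>g(r)/2$. For a good pair,
\[
\kappa(r,s)\ge\frac{g(s)v(s)-g(r)v(r)}{\sqrt{v(s)}\,\{g(s)\sqrt{v(s)}+g(r)\sqrt{v(r)}\}}\ge\frac14 .
\]
A good pair exists. Otherwise $g(s)\le g(r)/2$ for all $r,s\in\mathcal G$ with $s\ge r+2$. Then $g$ would decay geometrically, and by Step~1 the function $q$ would be bounded.

Suppose that $(\sigma_{i-1},\sigma_i)$ is good, and let $w\in\mathcal G$ satisfy $v(\sigma_i)<v(w)\le5v(\sigma_i)$. Since $g(\sigma_i)>0$, the increment $\Delta(\sigma_i,w)$ has positive variance. By \eqref{HS} and \eqref{corr}, $|\lambda(\sigma_i,w)|\le0.04$. Hence $g(w)>0$, and \eqref{lam} gives
\begin{equation}\label{ratio}
|1-g(\sigma_i)/g(w)|\le1/10 .
\end{equation}
Choose $\sigma_{i+1}\in\mathcal G$ with $4\le v(\sigma_{i+1})/v(\sigma_i)\le5$. By \eqref{ratio}, the pair $(\sigma_i,\sigma_{i+1})$ is good. Starting from one good pair $(\sigma_0,\sigma_1)$, we obtain a sequence $\sigma_i\to\infty$ such that \eqref{ratio} holds on each $\mathcal G\cap[\sigma_i,\sigma_{i+1}]$, $i\ge1$.

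\emph{Step 4: the energy is finite.} Partition each of the intervals $[\sigma_i,\sigma_{i+1}]$, $1\le i\le i_0$, into finitely many cells $[u,w]$ with endpoints in $\mathcal G$. For all $i$ of one parity, take the cells of $[\sigma_i,\sigma_{i+1}]$ together with the undivided interval $[\sigma_{i-1},\sigma_i]$. These intervals do not overlap. By \eqref{corr}, the squared correlation between $\Delta(\sigma_{i-1},\sigma_i)$ and the increment over a cell of $[\sigma_i,\sigma_{i+1}]$ is at least $\lambda(u,w)^2/80$. Applying \eqref{HS} to each parity, we get
\[
\sum_{\text{cells}}\lambda(u,w)^2\le0.016 .
\]
On each cell, $g(u)/g(w)\in[1/2,2]$ by \eqref{ratio}, so $|\log(g(u)/g(w))|\le2|1-g(u)/g(w)|$. Since $v(u)\ge1$, we also have $v(w)-v(u)\le(v(w)+1)(w-u)\le6v(u)(w-u)$. By \eqref{lam},
\begin{equation}\label{riesz}
\sum_{\text{cells}}\frac{\{\log g(w)-\log g(u)\}^2}{w-u}\le48\sum_{\text{cells}}\lambda(u,w)^2\le1 .
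\end{equation}
The sum on the left does not decrease when a partition is refined. Hence it is at most one for every finite increasing sequence of points in the dense set $\mathcal G\cap[\sigma_1,\infty)$. In particular, $\log g$ extends continuously to $[\sigma_1,\infty)$, and the extension satisfies the same bound for all partitions. By the classical criterion of F.~Riesz, such a function is locally absolutely continuous, and the square of its derivative has integral at most one. By Step~1, $q$ is an indefinite integral of $g$. Thus $q$ is continuously differentiable on $(\sigma_1,\infty)$, and $(E)$ holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}(b)]
We first show that distant blocks are nearly independent. Let $0<r<s$. The variables $T_{j(r)}$ and $T_{j(s)}-T_{j(r)}$ are independent, and each is distributed as a central order statistic of an exponential sample. By Stirling's formula and Scheff\'e's lemma, their standardised laws converge to normal laws in total variation. The distance between the law of $(T_{j(r)},T_{j(s)})$ and the product of its marginals therefore converges to the corresponding distance for a normal pair with correlation $\sqrt{v(r)/v(s)}$. This limit tends to zero as $s\to\infty$. Since $(T_j)$ is a Markov chain, the same bound applies to the two vectors $(T_j:j\ge j(r))$ and $(T_j:j\le j(s))$.

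Suppose that $(E)$ fails. Fix $p\in(0,1)$ and an integer $M$. By Lemma~\ref{L4}, we can successively choose $1\le a_1<a_1'<a_2<\dots<a_M'$ with $e^{-a_1}<p$ and
\[
\liminf_n\dep(P_n^{a_i,a_i'})\ge\varepsilon_0,\qquad1\le i\le M .
\]
By the first paragraph, we can take each $a_{i+1}$ so far beyond $a_i'$ that, for large $n$, the joint law of the $M$ blocks is within $1/M$ of $\bigotimes_iP_n^{a_i,a_i'}$.

Let $\Pi$ be any product measure, with block marginals $\Pi_i$. The affinity of $P_n^{a_i,a_i'}$ and $\Pi_i$ is at most $(1-\varepsilon_0^2)^{1/2}+o(1)$, uniformly in $\Pi$. Multiplying the affinities, we obtain
\[
\liminf_n\dep(P_{n,\lfloor pn\rfloor})\ge1-(1-\varepsilon_0^2)^{M/2}-1/M .
\]
As $M$ is arbitrary, $\dep(P_{n,\lfloor pn\rfloor})\to1$ for each $p\in(0,1)$. The same is then true for a sequence $p=p_n$ which tends to zero slowly enough.
\end{proof}

\section{\textbf{Results and Discussion}}\label{S3}

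\subsection{Standard distributions}

If $H$ is the hazard rate of $\log X$, the substitution $y=q(s)$ turns \eqref{energy} into
\[
\int^\infty\frac{H'(y)^2}{H(y)^3}\,dy<\infty .
\]
Table~\ref{Tab} lists the three families simulated by Ocran et al.\ (2021). The first two rows follow from Theorem~\ref{T3}. For the log-gamma law with shape $\alpha$ and rate $1/\gamma$, we have $1/H(y)=\int_0^\infty(1+z/y)^{\alpha-1}e^{-z/\gamma}dz$. Hence $H'(y)=O(y^{-2})$ and $\delta(t)=O(1/\log t)$, and the third row follows from Theorem~\ref{T2} with $t=(n/k)^{1/2}$.

\begin{table}[!htbp]
\caption{Error of the regression model when $k/n\to0$ and $k/\log n\to\infty$}\label{Tab}
\centering
\begin{tabular}{lccc}
\hline
Distribution & $\eta(t)/\gamma$ & $\rho$ & $\|P_{n,k}-Q_{n,k}\|$\\ \hline
Burr, $1-F=(1+x^\tau)^{-\lambda}$ & $(1-t^{-1/\lambda})^{-1}$ & $-1/\lambda$ & $\sim c(-1/\lambda)(k/n)^{1/\lambda}$\\
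Fr\'echet & $1+\frac1{2t}+\frac5{12t^2}+\cdots$ & $-1$ & $\sim c(-1)\,k/(2n)$\\
Log-gamma & $1+O(1/\log t)$ & $0$ & $O(1/\log(n/k))$\\ \hline
\end{tabular}
\end{table}

Assumption $(E)$ neither implies nor follows from the usual second-order condition. It holds for the lognormal and Weibull laws, which are not of Pareto type. On the other hand, adding $e^{-t}\sin(e^t)$ to the function $\eta$ of a Fr\'echet law for large $t$ preserves its expansion to every order, but makes the energy infinite. The infinite endpoint is needed in Theorem~\ref{T1}(b): the uniform law on $(0,1)$ has exactly independent log-spacings and violates $(E)$.

Theorem~\ref{T1} also gives the exact range of the parametric model \eqref{ERM2}. Two exponential laws whose means have ratio $e^x$ have affinity $1/\cosh(x/2)$. So under $(E)$, and for $k=o(n)$, a model of independent exponential variables with means $\mu_j$ is asymptotically correct in total variation if and only if
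\begin{equation}\label{crit}
\sum_{j\le k}\log^2\frac{\mu_j}{\eta(n/j)}\to0 .
\end{equation}
For Fr\'echet samples, \eqref{crit} shows that the strict Pareto model is valid exactly when $k=o(n^{2/3})$. Model \eqref{ERM2}, with a suitable slope, is valid exactly when $k=o(n^{4/5})$. Model \eqref{ERM} is valid for all $k=o(n)$.

\subsection{The regression model with normal errors}

Least squares treatments of \eqref{ERM2} go one step further and regard the errors as normal. This is justified, on the logarithmic scale, in the sense of Le Cam. The proof combines Theorem~\ref{T2} with the step function argument of Brown and Low (1996). For independent exponential family responses and H\"older regression functions, see Grama and Nussbaum (1998).

\begin{corollary}\label{C1}
Let $B\ge0$ be non-increasing with $\int_{t_0}^\infty B(t)\,dt/t<\infty$. Let $\mathcal F$ consist of all $F$ which satisfy $(E)$ with $|t\eta'(t)/\eta(t)|\le B(t)$ for almost all $t\ge t_0$. For every intermediate sequence $k$, the Le Cam distance between the experiment $(P_{n,k}:F\in\mathcal F)$ and the experiment of observing
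\[
Y_j=\log\eta(n/j)+\epsilon_j,\qquad1\le j\le k,
\]
with independent standard normal $\epsilon_j$, tends to zero.
\end{corollary}

\begin{proof}
Since $\delta(t)\to0$ uniformly over $\mathcal F$, Theorem~\ref{T2} allows us to replace $P_{n,k}$ by $Q_{n,k}$. Put $k_l=2^{-l}k$, $B_l=B(n/k_l)$ and $\omega=\sum_{l\ge0}B_l$, so that $\omega\to0$. Choose $l^*\ge0$ with $k_{l^*}\to\infty$ and $k_{l^*}\omega^2\to0$. Let $\{j\le k_{l^*}\}$ be one block. For $l<l^*$, cut $\{k_{l+1}<j\le k_l\}$ into $N_l=1+\lfloor(k_lB_l)^{1/2}\rfloor$ consecutive blocks of nearly equal size.

The oscillation of $\log\eta(n/j)$ is at most $\omega$ on the first block, and at most $CB_l/N_l$ on a block of level $l$. Replace $\log\eta(n/j)$ by its average over each block. In either experiment, this changes the law by a squared Hellinger distance of at most
\[
C\Big(k_{l^*}\omega^2+\sum_lk_lB_l^2/N_l^2\Big)\le C(k_{l^*}\omega^2+\omega)\to0 .
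\]
The block means are now sufficient. On a block of size $m$ with parameter $\theta$, the two experiments thus reduce to observing $\theta+\log(\Gamma_m/m)$ and $\theta+\epsilon/\sqrt m$, where $\Gamma_m$ is gamma distributed with shape $m$ and $\epsilon$ is standard normal. By Stirling's formula, $\sqrt m\log(\Gamma_m/m)$ has density
\[
(2\pi)^{-1/2}\exp\{-m(e^{x/\sqrt m}-1-x/\sqrt m)+O(1/m)\},
\]
where the remainder does not depend on $x$. The Kullback--Leibler divergence of the standard normal law from this law is $m(e^{1/(2m)}-1)-1/2+O(1/m)=O(1/m)$. Its sum over all blocks is at most $C(1/k_{l^*}+\sum_{l<l^*}N_l^2/k_l)\le C(1/k_{l^*}+\omega)\to0$.
\end{proof}

\subsection{Weighted least squares and random weights}

Ocran et al.\ (2021) fit \eqref{ERM2} with weights $1-j/(k+1)$. For $\rho=-1$, their estimator is linear in the $Z_j$ and unbiased in \eqref{ERM2}. The coefficient of $Z_j$ is $k^{-1}\{6(1-u)(1-2u)+o(1)\}$, where $u=j/k$. Lindeberg's theorem and \eqref{crit} give
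\[
\sqrt k\,(\hat\gamma-\gamma)\to_dN(0,24\gamma^2/5)
\]
for Fr\'echet samples, whenever $k\to\infty$ and $k=o(n^{4/5})$. The value $4\gamma^2/3$ stated in that paper omits the contribution of the estimated slope, which is of order $k^{-1/2}$.

The same paper suggests that random weights might lower the variance to the Hill value $\gamma^2$. This is impossible, even if $\rho$ is known. Fix $\gamma>0$, $\rho<0$, an intermediate sequence $k$ and non-zero numbers $b_n\to0$. For $\theta\in\mathbb R^3$, let $F_{n,\theta}$ be any distribution with
\[
\eta(t)=\gamma+\frac{\theta_1}{\sqrt k}+\Big(b_n+\frac{\theta_2}{\sqrt k}\Big)\Big(\frac{kt}{n}\Big)^{\rho+\theta_3/(\sqrt k\,b_n)},\qquad t\ge\frac n{2k}.
\]
In the case of known $\rho$, we fix $\theta_3=0$. In the case of unknown $\rho$, we assume $\sqrt k\,|b_n|\to\infty$ and let $\theta_3$ vary.

\begin{corollary}\label{C2}
Let $\hat\gamma$ be any function of $Z_1,\dots,Z_k$ and of auxiliary random variables independent of the sample. Suppose that, for every $\theta$, the variable $\sqrt k(\hat\gamma-\gamma)-\theta_1$ converges under $F_{n,\theta}$ to a law with mean zero. Then each limit law has variance at least $\gamma^2\{(1-\rho)/\rho\}^2$ in the case of known $\rho$, and at least $\gamma^2\{(1-\rho)/\rho\}^4$ in the case of unknown $\rho$.
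\end{corollary}

\begin{proof}
For each $\theta$ we have $\delta(n/(2k))\to0$. By Theorem~\ref{T2}, we may assume that the $Z_j$ are independent and exponential with means $\mu_j(\theta)=\eta(n/j)$. Put $x_j=\log(\mu_j(\theta)/\mu_j(0))$. Uniformly in $u=j/k$,
\[
\sqrt k\,x_j=\gamma^{-1}(\theta_1+\theta_2u^{-\rho}-\theta_3u^{-\rho}\log u)+o(1).
\]
Under $\theta=0$, the log-likelihood ratio is $\sum x_j(f_j-1)-\frac12\sum x_j^2+o_P(1)$. The experiments therefore converge to the Gaussian linear model in which the function on the right of the last display is observed in white noise on $(0,1)$.

By Le Cam's representation theorem, the limit laws of $\sqrt k(\hat\gamma-\gamma)$ are the laws of a randomised statistic in that model (van der Vaart, 1998, Theorems~9.3 and~9.4). This statistic is unbiased for $\theta_1$. Its variance is thus at least $\gamma^2$ divided by the squared $L^2(0,1)$ distance from the constant $1$ to the span of the other regressors. Direct calculation gives $\{\rho/(1-\rho)\}^2$ for the regressor $u^{-\rho}$, and $\{\rho/(1-\rho)\}^4$ for the pair $u^{-\rho}$, $u^{-\rho}\log u$.
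\end{proof}

These two constants are the variances found by Beirlant et al.\ (2002) and by Feuerverger and Hall (1999) for their estimators. For bounded $\sqrt k\,b_n$, the first bound can also be read off from the limit experiment of Drees (2001). The bias-corrected Hill estimator of Caeiro et al.\ (2005) is not subject to the corollary, because it estimates the slope from many more than $k$ order statistics.

\section{\textbf{Conclusion}}\label{S4}

For distributions with infinite right endpoint, the exponential regression model holds in total variation for all intermediate sequences if and only if the energy \eqref{energy} is finite. When the condition fails, the spacings cannot be treated as independent throughout that range, whatever marginals are used. When it holds, limit laws proved in model \eqref{ERM} are valid for the sample, and for Pareto-type tails so are large deviation principles at speeds $o(n)$. This applies to every procedure based on the top $k=o(n)$ observations, including those which estimate $\rho$, use random weights, or select a smaller sample fraction from a stable part of a plot.

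For a given distribution of infinite energy, our results do not determine the largest $k$ for which the model remains accurate. That question is left open.

\subsection*{Data Availability}
No data were used in this study.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Beirlant, J., Dierckx, G., Goegebeur, Y., and Matthys, G. (1999). Tail index estimation and an exponential regression model. \emph{Extremes}, 2:177--200.
\item Beirlant, J., Dierckx, G., Guillou, A., and St\u{a}ric\u{a}, C. (2002). On exponential representations of log-spacings of extreme order statistics. \emph{Extremes}, 5:157--180.
\item Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24:2384--2398.
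\item Buitendag, S., Beirlant, J., and de Wet, T. (2019). Ridge regression estimators for the extreme value index. \emph{Extremes}, 22:271--292.
\item Caeiro, F., Gomes, M. I., and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. \emph{REVSTAT}, 3:113--136.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.}, 29:266--294.
\item Falk, M. and Marohn, F. (1993). Von Mises conditions revisited. \emph{Ann. Probab.}, 21:1310--1328.
\item Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.}, 27:760--781.
\item G\"osgens, M., van Parys, B. P. G., and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.
\item Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields}, 111:167--214.
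\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174.
\item Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224.
\item Liang, H. and Nolde, N. (2026). Bias-corrected empirical likelihood-based inference for the tail index under heavy-tailed models. arXiv:2606.14085.
\item Nagaraja, H. N., Bharath, K., and Zhang, F. (2015). Spacings around an order statistic. \emph{Ann. Inst. Statist. Math.}, 67:515--540.
\item Ocran, E., Minkah, R., and Doku-Amponsah, K. (2021). A reduced-bias weighted least squares estimation of the extreme value index. arXiv:2110.08570.
\item Pyke, R. (1965). Spacings. \emph{J. Roy. Statist. Soc. Ser. B}, 27:395--449.
\item Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer.
\item Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.
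\item Shepp, L. A. (1966). Radon--Nikodym derivatives of Gaussian measures. \emph{Ann. Math. Statist.}, 37:321--354.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
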